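# Bounded Q-Learning Iterates in a Semi-Markov Security Game: An Averaging Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sahabandu et al. model the detection of advanced persistent threats as a zero-sum semi-Markov game. Their main theorem states that a two-time scale Q-learning algorithm converges to a Stackelberg equilibrium when its iterates are bounded. We give an elementary proof that uses no differential equation and no two-time scale theorem. We assume a state that is recurrent under all policies, the usual summability conditions on the learning rates, and a common time scale for the entries of the Q-table. On almost every bounded run, the payoff estimate converges to the value of the game, the table converges up to an additive constant, and every limit point of the policies is an equilibrium. The table itself converges when its learning rate is $m^{-b}$ with $2/3<b\le 1$, which includes the original choice $1/m$. The original statement has further hypotheses, one of which no game satisfies, and we do not use them. Examples show that boundedness, the common time scale, and the restriction on the learning rate cannot be omitted.**

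***Index Terms*—Semi-Markov games, Stackelberg equilibrium, Limiting average reward, Q-learning, Consensus**

## I. Introduction

An advanced persistent threat stays inside a computer system for a long time. A defender who tracks information flows must therefore weigh the cost of each inspection against the delay in detection. Sahabandu et al. [1] describe this conflict by a zero-sum semi-Markov game in which the defender leads and the attacker follows. Their algorithm updates a table $Q^t$ and an estimate $\rho^t$ of the limiting average payoff. Their main result [1, Theorem VI.3] says that bounded iterates converge and yield a Stackelberg equilibrium.

The proof in [1] invokes Borkar's two-time scale theorem [2] without checking its stability conditions. One of those conditions fails in every game. This paper gives a direct proof, based on three observations. 1) The increments of $\rho^t$ are summable, so $\rho^t$ converges whatever the table does. 2) A wrong limit pushes the whole table to infinity, so boundedness identifies the limit. 3) At the right limit, the errors in the table are repeatedly averaged with one another, and a common recurrent state forces them to agree.

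The contributions are the following:

- Under Assumptions A1–A3 below (learning rates, a common recurrent state, a common time scale), we prove that almost every bounded run finds the value, the optimal table up to a constant, and equilibrium policies in the limit. For the rates $m^{-b}$, $2/3<b\le1$, the table itself converges.
- The proof is self-contained, including the existence of the equilibrium. It uses only the contraction principle, martingale convergence, the Borel–Cantelli lemma, and Hoeffding's inequality.
- We show by examples that the remaining restrictions cannot be dropped. In particular, boundedness is a real hypothesis, contrary to [1, Lemma VI.5].

Section II reviews related work and Section III collects two elementary tools. Sections IV and V describe the game and its solution. Section VI proves the convergence theorem and compares it with the statement in [1]. Section VII contains the examples, which the proof does not use, and Section VIII concludes.

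## II. Related Work

The algorithm of [1] extends Gosavi's single-agent algorithm [3]. Wan and Sutton [4, Appendix C] point out that the convergence result of [3], which also rests on [2], is incorrect. The objection in Remark VI.4 is of the same kind. We know of no earlier complete proof for the algorithm of [1].

Other average reward algorithms compute the payoff estimate from the table, and they need no boundedness hypothesis. They are analyzed by the ODE method in [5] and, for semi-Markov decision processes, in [6], where convergence to a single point uses a shadowing argument. The analyses closest to ours are [7] and [8]. Bravo and Cominetti [7] treat synchronous stochastic iterations of nonexpansive maps through an error bound for Krasnoselskii–Mann iterations. The range $2/3<b\le1$ appears there. Chen and Nanda [8] prove convergence of asynchronous Q-learning in the span seminorm, assuming that the Bellman operator contracts that seminorm in one step. This assumption can fail in our setting.

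Several of our devices are borrowed. Subtracting a running average of the noise goes back at least to Tsitsiklis [9] and is used in [7]. Ordering states by their access to a fixed state is standard for shortest path problems [10]. Shrinking the range of a vector over successive time windows is the classical method for agreement algorithms [10], [11]. Span contractions for decision processes appear in [12] and recently in [13]. Theorem V.2 is classical in substance (see [14]), and we prove it by the usual vanishing discount argument.

## III. Preliminaries

We write $\|x\|$ for the maximum norm, $\operatorname{sp}(x)=\max x-\min x$ for the span, and $\mathbf 1$ for the all-ones vector.

### A. Matrix games

For a finite matrix $M$ with rows $d$ and columns $a$, let
$$\operatorname{val}M=\max_{\pi}\min_a\sum_d\pi(d)M(d,a),$$
where $\pi$ ranges over probability vectors. A pair $(\pi,a)$ *solves* $M$ if $\pi$ attains the maximum and $a$ attains the minimum against $\pi$. This property survives adding a constant to $M$ and passing to limits. Since val is monotone and commutes with adding constants,
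$$\min(M-M')\le \operatorname{val}M-\operatorname{val}M'\le\max(M-M').\tag{1}$$

### B. Running averages

**Lemma III.1.** *Let $u_{m+1}=(1-\gamma_m)u_m+\gamma_my_m$, where $\gamma_m\in(0,1]$ and $\sum\gamma_m=\infty$.*

1) *We have $\liminf y_m\le\liminf u_m\le\limsup u_m\le\limsup y_m$.*
2) *If $\sum\gamma_m^2<\infty$ and the $y_m$ are bounded and i.i.d. with mean $\mu$, then $u_m\to\mu$ almost surely.*

*Proof:* For $l<m$, the number $u_m$ is a convex combination of $u_l,y_l,\dots,y_{m-1}$. The weight of $u_l$ tends to $0$ as $m\to\infty$, which gives 1). For 2), the tails $R_m=\sum_{l\ge m}\gamma_l(y_l-\mu)$ exist and tend to $0$ almost surely, by martingale convergence. The sequence $u_m-\mu+R_m$ obeys the same recursion with inputs $R_m$, so 1) applies. □

## IV. Problem Formulation

We consider any finite zero-sum semi-Markov game, of which the detection game of [1] is an instance. There are $n$ states. In state $s$ the defender picks an action $d$ and the attacker picks an action $a$. A player who has no choice is given one dummy action. We call $i=(s,d,a)$ a *triple at $s$* and write $I$ for the set of triples.

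The next state is $s'$ with probability $p(s'|i)$. The transition pays the defender $r(i,s')$ and takes time $\tau(i,s')>0$. Let $\tau_0$ be the least sojourn time and $p_0$ the least positive transition probability. Policies are stationary. The defender's policy $p_D$ is mixed and the attacker's policy $p_A$ is pure.

Throughout, we make the recurrence assumption of [1], labeled A2 as it is the second assumption there.

**A2.** Every policy pair induces a chain with one recurrent class, and some state $z$ belongs to all these classes.

**Lemma IV.1.** *The states can be listed as $z_0=z,z_1,\dots,z_{n-1}$ so that, with $z_n:=z$, every triple at $z_j$ has a possible successor in $\{z_0,\dots,z_{j-1}\}$ for $1\le j\le n$.*

*Proof:* Suppose that $z_0,\dots,z_{j-1}$ are chosen, $j<n$, and no unlisted state qualifies. Then each unlisted state has an action pair whose successors are all unlisted. These actions define a chain with a closed set that avoids $z$, contrary to A2. The case $j=n$ is automatic. □

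## V. Solution Concept

Let $r_t$ and $\tau_t$ be the reward and duration of the $t$-th transition. From a fixed initial state, the limiting average payoff is
$$U(p_D,p_A)=\limsup_{N\to\infty}\frac{\mathbb E\sum_{t\le N}r_t}{\mathbb E\sum_{t\le N}\tau_t}.$$
Under A2 this is the ratio of two stationary means, so the pathwise form of the definition gives the same number.

**Definition V.1.** *A pair $(p_D,p_A)$ is a Stackelberg equilibrium if $p_A$ minimizes $U(p_D,\cdot)$ and $p_D$ maximizes $\min_{p_A'}U(\cdot,p_A')$.*

For a table $Q\in\mathbb R^I$, let $Q(s)$ be the matrix of its entries at $s$.

**Theorem V.2.** *Under A2 there exist $\rho^*\in\mathbb R$ and $Q^*\in\mathbb R^I$ such that, with $V^*(s)=\operatorname{val}Q^*(s)$,*
$$Q^*(i)=\sum_{s'}p(s'|i)\,\big[r(i,s')-\rho^*\tau(i,s')+V^*(s')\big]\qquad(i\in I).\tag{2}$$
*A policy pair that solves every matrix $Q^*(s)$ is a Stackelberg equilibrium with payoff $\rho^*$.*

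The proof is in the Appendix. We fix one such $Q^*$.

## VI. Convergence to Stackelberg Equilibrium

At iteration $t=1,2,\dots$ the algorithm tries a triple chosen on the basis of the past. We also allow several triples to be tried at once. A trial of $i$ returns a fresh successor $s'=s'_t(i)$ with law $p(\cdot|i)$, so the successive outcomes for a fixed $i$ are i.i.d.

Let $m(t,i)\le t$ count the trials of $i$ up to iteration $t$. Set $\alpha_t(i)=\gamma_1(m(t,i))$ if $i$ is tried at $t$, and $\alpha_t(i)=0$ otherwise. The updates, Eqs. (9) and (10) of [1], are
$$Q^{t+1}(i)=(1-\alpha_t(i))Q^t(i)+\alpha_t(i)\big[r(i,s')-\rho^t\tau(i,s')+\operatorname{val}Q^t(s')\big],\tag{3}$$
$$\rho^{t+1}=(1-\gamma_2(t))\rho^t+\gamma_2(t)\,\frac{T(t)\rho^t+r_t}{T(t+1)}.\tag{4}$$
Here $(r_t,\tau_t)$ comes from a transition tried at $t$, and $T(t+1)=T(t)+\tau_t$. The initial values $Q^1$, $\rho^1$ and $T(1)\ge0$ are arbitrary. Whenever a state $s$ is visited, the policies at $s$ are reset to a pair that solves $Q^t(s)$.

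We add two assumptions to A2.

**A1.** The learning rates lie in $(0,1]$, with $\sum\gamma_1(m)=\infty$, $\sum\gamma_1(m)^2<\infty$ and $\sum\gamma_2(t)^2<\infty$.

**A3.** The entries have a common time scale. That is, there are times $t_0<t_1<\cdots$ and a number $K$, which may depend on the run, such that
$$1\le\sum_{t_k\le t<t_{k+1}}\alpha_t(i)\le K\qquad\text{for all }k\text{ and }i.$$

Assumption A3 weakens a requirement of [1, Proposition VI.2], where one step size with divergent sum drives all coordinates of the table. In that case we can close each window as soon as its sum reaches $1$, and take $K=2$.

It also holds along a single trajectory if $\gamma_1(m)=1/m$ and $\liminf m(t,i)/t>c>0$ for every $i$. Take $t_k=t_0L^k$ with an integer $L\ge3/c$ and $t_0$ large. The window sums then lie between $\ln(cL)$ and $\ln(L/c)$, up to $o(1)$. As in [1], sufficient exploration is assumed and is not derived from the rule for choosing actions.

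**Theorem VI.1.** *Assume A1 and A2. The following statements hold on almost every run that satisfies A3.*

1) *The sequence $\rho^t$ converges. If $Q^t$ is bounded, the limit is $\rho^*$. If the limit is not $\rho^*$, every entry of $Q^t$ tends to $+\infty$ or every entry tends to $-\infty$.*
2) *If $\rho^t\to\rho^*$, then $Q^t-c_t\mathbf 1\to Q^*$ for some scalars $c_t$, and every limit point of the policy pairs is a Stackelberg equilibrium.*
3) *If moreover $\gamma_1(m)=m^{-b}$ with $2/3<b\le1$, then $Q^t$ converges.*

We first remove the noise. Let $\hat p_t$ be the running average of the observed transitions, given by $\hat p_1=p$ and
$$\hat p_{t+1}(s|i)=(1-\alpha_t(i))\,\hat p_t(s|i)+\alpha_t(i)\,1\{s'_t(i)=s\}.\tag{5}$$
Under A3 every triple is tried infinitely often, so $\hat p_t\to p$ almost surely by Lemma III.1. Fix a run on which this holds. Let $\hat Q^t$ be the right side of (2) with $\hat p_t$ in place of $p$. Then $\hat Q^t\to Q^*$.

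**Definition VI.2.** *The error is $x^t=Q^t-\hat Q^t$. For $x\in\mathbb R^I$, let $v_s(x)=\operatorname{val}(Q^*+x)(s)-V^*(s)$.*

By (1), the map $v_s$ is monotone, commutes with adding constants, and is nonexpansive. Its value lies between the least and the greatest entry of $x$ at $s$.

By (5), $\hat Q^t$ obeys (3) with $\rho^*$ and $V^*(s')$ in place of $\rho^t$ and $\operatorname{val}Q^t(s')$. Subtracting gives
$$x^{t+1}(i)=(1-\alpha_t(i))\,x^t(i)+\alpha_t(i)\big[v_{s'}(x^t)+e_t(i)\big].\tag{6}$$
For a tried triple,
$$e_t(i)=(\rho^*-\rho^t)\tau(i,s')+\operatorname{val}(\hat Q^t+x^t)(s')-\operatorname{val}(Q^*+x^t)(s'),$$
so (1) yields
$$\big|e_t(i)-(\rho^*-\rho^t)\tau(i,s')\big|\le\|\hat Q^t-Q^*\|\to0.\tag{7}$$

Without the term $e_t$, recursion (6) only averages, and it shrinks the span.

**Lemma VI.3.** *On the fixed run there is $\delta\in(0,1)$ with the following property. For all large $k$, every sequence $(y^t)_{t\ge t_k}$ that obeys (6) with $e\equiv0$ satisfies*
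$$\operatorname{sp}(y^{t_{k+n}})\le(1-\delta)\operatorname{sp}(y^{t_k}).$$

The lemma is proved in the Appendix. We now prove the theorem.

*Proof of Theorem VI.1:* **Part 1).** Eq. (4) can be written as
$$\rho^{t+1}=(1-\beta_t)\rho^t+\beta_t\frac{r_t}{\tau_t},\qquad\beta_t=\frac{\gamma_2(t)\tau_t}{T(t+1)}\in[0,1].\tag{8}$$
Hence $\rho^t$ is bounded. Since $T(t+1)\ge t\tau_0$, its increments are $O(\gamma_2(t)/t)$. By the Cauchy–Schwarz inequality, it has a limit $\rho^\infty$ and
$$|\rho^t-\rho^\infty|=O(t^{-1/2}).\tag{9}$$

Suppose $\rho^\infty<\rho^*$. By (7), there is $\eta>0$ such that the bracket in (6) is at least $\min x^t+\eta$ for large $t$. So $\min x^t$ is eventually nondecreasing. If it had a finite limit $\ell$, Lemma III.1 would give $\liminf x^t(i)\ge\ell+\eta$ for every $i$, which is absurd. Thus every entry of $Q^t$ tends to $+\infty$. The case $\rho^\infty>\rho^*$ is symmetric.

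**Part 2).** Let $\varepsilon_k$ be the supremum of $|e_t(i)|$ over all trials with $t\ge t_k$. By (7), $\varepsilon_k\to0$. By A3,
$$\sum_{t_k\le t<t_{k+1}}\max_i\alpha_t(i)|e_t(i)|\le K|I|\varepsilon_k.\tag{10}$$
Run (6) with $e\equiv0$ from $y^{t_k}=x^{t_k}$. Each such update is nonexpansive, so $\|x^t-y^t\|\le nK|I|\varepsilon_k$ for $t_k\le t\le t_{k+n}$. Also, $\operatorname{sp}(y^t)$ never increases. With $D_k=\operatorname{sp}(x^{t_k})$ and $C=2nK|I|$, Lemma VI.3 gives, for large $k$,
$$D_{k+n}\le(1-\delta)D_k+C\varepsilon_k,\qquad \operatorname{sp}(x^t)\le D_k+C\varepsilon_k\quad(t_k\le t\le t_{k+n}).$$
Therefore $\operatorname{sp}(x^t)\to0$, and $Q^t-c_t\mathbf 1\to Q^*$ with $c_t=\min x^t$. Every state is visited infinitely often, so any limit point of the policy pairs solves all the matrices $Q^*(s)$. By Theorem V.2 it is an equilibrium.

**Part 3).** Choose $1-b<\omega<\theta<b/2$, which is possible because $b>2/3$. After $m$ trials of $i$, the number $\hat p(s|i)$ is a weighted mean of $m$ independent indicators, with weights
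$$w_l=l^{-b}\prod_{l<j\le m}(1-j^{-b}).$$
These weights increase with $l$, since $(l+1)^b-1\le l^b$. Hence $\sum w_l^2\le w_m=m^{-b}$. Hoeffding's inequality [15] gives
$$\Pr\big(|\hat p(s|i)-p(s|i)|>m^{-\theta}\big)\le2\exp\Big(-2m^{-2\theta}\Big/\sum w_l^2\Big)\le2\exp(-2m^{b-2\theta}).$$
By the Borel–Cantelli lemma, the deviation is $O(m^{-\theta})$ almost surely.

Let $m_t\le t$ be the least number of trials of any triple before iteration $t$. Then (7) and (9) give $e_t(i)=O(m_t^{-\theta})$. For $t\ge t_k$, A3 gives $k\le\sum_{m\le m_t}m^{-b}=O(m_t^{\omega})$. Hence $\varepsilon_k=O(k^{-\theta/\omega})$, which is summable.

By (6) and (10), the increases of $\max x^t$ and the decreases of $\min x^t$ both have finite sums. So these two sequences are bounded and converge. Their limits agree by part 2), and thus $Q^t$ converges. □

**Remark VI.4 (The statement in [1]).** Theorem VI.3 of [1] assumes bounded iterates, A2, and the five conditions of [1, Proposition VI.2]. Condition 2), with its single step size, supplies A1 and A3. Parts 1) and 2) above then give all the conclusions except the convergence of $c_t$.

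That last point is the role of Condition 4), which asks for an asymptotically stable critical point of $\dot Q=F(Q,\rho)$, where $F$ is the mean drift of (3). Every limit point of a bounded run is a critical point for $\rho=\rho^*$. A globally stable critical point, as required in [2], would be the only one, so the printed theorem follows for all learning rates.

However, $F(Q+c\mathbf 1,\rho)=F(Q,\rho)$. No critical point is isolated, and Condition 4) is never satisfied. Part 3) obtains the conclusion without it for a class of rates that contains $\gamma_1(m)=1/m$, $\gamma_2(t)=1/t$, the only rates used in the proof in [1].

## VII. Examples

In all three examples $\tau\equiv1$ and $T(1)=0$, and A1 and A2 hold.

### A. Boundedness cannot be dropped

Two states alternate, the players have no choices, and the rewards are $0,1,0,1,\dots$. Thus $\rho^*=1/2$. Take $\rho^1=0$, $\gamma_1(m)=1/m$, and $\gamma_2(t)\le1/t$. Then A3 holds, and (8) gives
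$$\rho^\infty\le\sum_{t\text{ even}}t^{-2}=\pi^2/24<1/2.$$
By Theorem VI.1, $Q^t\to+\infty$. With $\gamma_2(t)=1/(t\ln(t+2))$, the step size, noise and recurrence hypotheses of [1, Lemma VI.5] all hold, so they do not imply boundedness. The map claimed there to be a contraction commutes with adding constants.

The same failure occurs in every game, including the detection game. If all $\gamma_2(t)<1$, the weight $\prod(1-\beta_t)$ of $\rho^1$ in $\rho^\infty$ has a positive deterministic lower bound. A large $\rho^1$ then forces $\rho^\infty>\rho^*$. For such rates, exactly one $\rho^1$ gives $\rho^\infty=1/2$ in the two-state game, and then $Q^t$ converges by part 3). So bounded runs exist, but boundedness is a strong hypothesis.

### B. Infinitely many trials cannot replace A3

This example adapts a standard three-agent example for agreement algorithms [10], [11]. The play cycles through states $1\to2\to3\to1$. In each state the defender chooses a free action, with reward $0$, or a costly one, with reward $-3$. Thus $\rho^*=0$. Let $\gamma_1(m)=1/m$. Start the free entries at $(f_1,f_2,f_3)=(0,0,1)$ and the costly entries at $-3$.

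First hold $\rho^t$ at $0$. The free entries stay in $[0,1]$ and the costly ones in $[-3,-2]$, so $\operatorname{val}Q^t(s)=f_s$. In phase $k=1,2,\dots$, play the free action only in state $k+1$ (mod 3). Continue until $f_{k+1}$ is within $2^{-k-3}$ of $f_{k+2}$. At the ends of the phases, $f$ is within $1/8$ of the periodic sequence
$$(0,1,1),\ (0,1,0),\ (1,1,0),\ (1,0,0),\ (1,0,1),\ (0,0,1),\ \dots$$

Keep this schedule and restore (4) with $\gamma_2(t)=\eta/t$, where $\eta$ is small enough that $\prod(1-\beta_t)\ge1/2$. By (8), some $\rho^1\in[0,3]$ gives $\rho^\infty=0$, and then $|\rho^t|\le12\eta/t$. The updates are nonexpansive, so the table changes by at most $72\eta\sum m^{-2}$, which is below $1/8$ for small $\eta$. The iterates are bounded and every triple is tried infinitely often, yet $f_2-f_1$ does not converge.

### C. Part 3) fails for some learning rates

There are four states, and every successor is uniform. Let $\xi=(1,1,-1,-1)$ and $\zeta=(\frac32,-\frac32,0,0)$. In state 1 the defender chooses between the rewards $0$ and $\xi(s')$. In state 2 the attacker chooses between $0$ and $\zeta(s')$. States 3 and 4 pay $0$.

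Try all triples at every iteration with a common successor $s_t$, so that A3 holds. Feed (4) with a zero-reward triple and start from zero. Then $\rho^t=0=\rho^*$. The zero-reward entries share a value $c_t$. The other two entries are $c_t+X_t$ and $c_t+Y_t$, where $X_t$ and $Y_t$ are the running averages of $\xi(s_t)$ and $\zeta(s_t)$. Writing $\pm$ for positive and negative parts,
$$c_{t+1}-c_t=\gamma_1(t)\big(1\{s_t=1\}X_t^+-1\{s_t=2\}Y_t^-\big).$$
So $4c_t$ equals $\sum_{u<t}\gamma_1(u)(X_u^+-Y_u^-)$ plus a convergent martingale.

Build $\gamma_1$ from blocks $k=2,3,\dots$. Block $k$ has $L_k\in\{1,2\}$ steps of size $1/k$, followed by $k^7$ steps of size $k^{-6}$. Let $A_k$ and $B_k$ be the sums of $\xi(s_t)$ and $\zeta(s_t)$ over the large steps. The following error terms are in $L^2$.

The small steps add noise $O(k^{-3})$ and together damp earlier values by at least $e^{-k}$. Thus $X=O(k^{-3})$ at the start of block $k$. After $j$ of its small steps,
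$$X=(1-k^{-6})^j\big(A_k/k+O(k^{-2})\big)+O(k^{-3}).$$
Hence the block sum of $\gamma_1X^+$ is $A_k^+/k+O(k^{-2})$. Likewise, the block sum of $\gamma_1Y^-$ is $B_k^-/k+O(k^{-2})$. These errors are almost surely summable.

The variables $Z_k=A_k^+-B_k^-$ are independent and bounded. Their mean is $\frac12-\frac38>0$ if $L_k=1$, and $\frac12-\frac9{16}<0$ if $L_k=2$. Choose the $L_k$ so that the partial sums of $\sum\mathbb EZ_k/k$ stay bounded and cross $[0,1]$ infinitely often. The series $\sum(Z_k-\mathbb EZ_k)/k$ converges almost surely, and both block sums tend to $0$. So $Q^t$ is almost surely bounded and does not converge.

## VIII. Conclusions

Under A1–A3, almost every bounded run of the algorithm of [1] finds the value of the game and, in the limit, equilibrium policies. For the rates $m^{-b}$ with $2/3<b\le1$, the table converges as well. The proof needs no separation of time scales, because the payoff estimate settles by itself and the table then averages its own errors. The same fact explains why the algorithm can diverge: nothing steers the estimate toward the value. It would be useful to extend the averaging argument to game versions of the algorithms in [5] and [6], which supply this feedback.

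## Appendix

*Proof of Theorem V.2:* For $0<\lambda<1/\max\tau$, consider the equation
$$V_\lambda(s)=\operatorname{val}\Big[\sum_{s'}p(s'|i)\big(r(i,s')-\lambda V_\lambda(s')\tau(i,s')+V_\lambda(s')\big)\Big]_{i\text{ at }s}.\tag{11}$$
By (1), the right side is a contraction of modulus $1-\lambda\tau_0$. So a solution exists, and $\|\lambda V_\lambda\|\le\max|r|/\tau_0$. In particular, $|r-\lambda V_\lambda\tau|\le B$ for some $B$ independent of $\lambda$.

Let $h=V_\lambda-\min V_\lambda\ge0$. Eq. (11) and Lemma IV.1 give $h(z_j)\ge p_0\min_{l<j}h(z_l)-B$. By induction, $0=\min h\ge p_0^nh(z)-nB$. The same argument applies to $\max V_\lambda-V_\lambda$, so $\operatorname{sp}(V_\lambda)\le2nB/p_0^n$.

Along some sequence $\lambda\to0$, therefore, $V_\lambda-V_\lambda(z)$ tends to a vector $V^*$, and all entries of $\lambda V_\lambda$ tend to one number $\rho^*$. Define $Q^*$ by (2). Subtracting $V_\lambda(z)$ from (11) and passing to the limit gives $V^*(s)=\operatorname{val}Q^*(s)$.

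For any policy pair, let $\Delta(s)$ be the expected entry of $Q^*(s)$ under that pair, minus $V^*(s)$. Summing (2) along the play $s_1,s_2,\dots$ gives
$$\mathbb E\sum_{t\le N}(r_t-\rho^*\tau_t)=\mathbb E\sum_{t\le N}\Delta(s_t)+O(1).$$
Since $\sum_{t\le N}\tau_t\ge N\tau_0$, we have $U\ge\rho^*$ if $\Delta\ge0$, and $U\le\rho^*$ if $\Delta\le0$.

Now let $(p_D,p_A)$ solve every $Q^*(s)$. Against $p_D$, every attacker policy has $\Delta\ge0$, and $p_A$ has $\Delta=0$. Against any other defender policy, choosing a minimizing column in each state gives $\Delta\le0$. Thus $(p_D,p_A)$ is an equilibrium with payoff $\rho^*$. □

*Proof of Lemma VI.3:* Put $\kappa=4^{-nK}$ and $q=p_0/2$. Take $k$ so large that, for all $t,u\ge t_k$, we have $\alpha_t(i)\le1/2$ and
$$\hat p_t(s|i)-\exp(-1)\,\hat p_u(s|i)\ge q\qquad\text{whenever }p(s|i)>0.\tag{12}$$
Write $y=y^{t_k}$. After adding a constant, we may assume $\min y=0$ and $\max y=D$. All later entries, and all targets $v_{s'}(y^t)$, then lie in $[0,D]$. Below, $t_k\le t\le t_{k+n}$.

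*The value at $z$ stays away from one end of $[0,D]$.* Since $1-\alpha\ge4^{-\alpha}$ on $[0,1/2]$, A3 shows that $y^t(i)$ keeps weight at least $\kappa$ on $y(i)$. Hence
$$\kappa y\le y^t\le\kappa y+(1-\kappa)D\mathbf 1.$$
So $v_z(y^t)$ stays in a fixed interval of length $(1-\kappa)D$, with left end $v_z(\kappa y)$. It follows that either $v_z(y^t)\ge\kappa D/2$ for all these $t$, or $v_z(y^t)\le D-\kappa D/2$ for all these $t$. We treat the first case. The second is identical, with distances measured from $D$.

*The gap spreads to all entries.* We show by induction on $j=0,\dots,n$ that
$$v_{z_j}(y^t)\ge q^j\kappa D/2\qquad\text{for }t\ge t_{k+j},$$
and that for $j\ge1$ the same bound holds for each entry of $y^t$ at $z_j$. The case $j=0$ has just been established.

Let $i$ be a triple at $z_j$ with $j\ge1$. By Lemma IV.1 it has a possible successor $s=z_l$ with $l<j$. Unroll (6) from $u=t_{k+j-1}$ to $t\ge t_{k+j}$. This writes $y^t(i)$ as a convex combination of $y^u(i)$ and the intervening targets. By A3, the weight $\Pi$ of $y^u(i)$ is at most $\exp(-1)$.

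Recursion (5) has the same weights. So the targets with successor $s$ have total weight $\hat p_t(s|i)-\Pi\,\hat p_u(s|i)$, which is at least $q$ by (12). Each of these targets is at least $q^{j-1}\kappa D/2$ by induction, and all other terms are nonnegative. Thus $y^t(i)\ge q^j\kappa D/2$. The bound passes to $v_{z_j}$ by (1), which completes the induction.

The list $z_1,\dots,z_n$ contains every state. At time $t_{k+n}$, all entries therefore lie in $[q^n\kappa D/2,\,D]$. The lemma follows with $\delta=q^n\kappa/2$. □
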